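# Exact Transformations of Noisy Dynamics and Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubenstein et al. (2017) showed that the equilibria of a linear dynamical system are exactly described by a cyclic Structural Equation Model (SEM), provided that the noise never changes in time. We let each variable also receive independent Gaussian noise at every step, and replace their sufficient condition by a necessary and sufficient one. The average of two consecutive states admits an exact SEM if and only if the dynamics satisfy detailed balance. The same criterion governs a single observation of a stationary linear diffusion. Necessity holds against all SEMs whose mechanisms meet a mild regularity condition, however nonlinear, cyclic or confounded. We obtain it by adding quantitative constraints to the causal consistency theorem for exact transformations. For some systems with strong feedback, we show that no SEM with continuous mechanisms is even approximately consistent.

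## 1 INTRODUCTION

A small bead held by a spring in a fluid never comes to rest. Its distribution settles, but molecules keep striking it. Many systems described as being in equilibrium are stationary only in this sense. An SEM, in contrast, draws its noise once and solves a set of equations. When do the two descriptions agree about the effects of interventions?

Rubenstein et al. [1] made such questions precise through *exact transformations*, a notion since refined in several ways [2, 3, 4]. They proved that exact transformations preserve causal reasoning [1, Theorem 6]. They then justified cyclic SEMs as exact transformations of linear dynamical systems whose noise takes one value for all time [1, Theorem 12]. The literature treats time-varying noise mainly in three ways:

- (a) The noise is assumed to converge, and trajectories that converge are shown to solve an SEM [5]. A recent account still regards fixed noise as essential to the equilibrium interpretation [6, Section 7.1].
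- (b) The process is averaged over a window whose length tends to infinity [7, 8].
- (c) SEMs are replaced by stationary diffusions [9, 10, 11], whose conditional independences differ from those given by d-separation [12].

The closest work is that of Janzing, Rubenstein and Schölkopf [13]. They showed that snapshots of a bivariate autoregression without feedback are not described by an *unconfounded* SEM, and restored exactness by filtering the two series differently. They do not treat feedback or determine what confounded or nonlinear SEMs can achieve.

After fixing definitions in Section 2, we strengthen causal consistency in Section 3 by proving two inequalities between the distributions that an exact transformation relates. Section 4 contains the main result, Theorem 5. It characterises the noisy linear systems that admit a regular exact SEM, and contains [1, Theorem 12] as the case without fresh noise. Section 5 examines its assumptions, and Section 6 lists open questions.

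The sufficiency direction builds on known ideas. For reversible Langevin dynamics, clamping acts as conditioning [14]. Gaussian fields can be sampled by solving linear equations with correlated noise [15]. Averaging over two steps removes the discretisation bias of Langevin dynamics with a quadratic potential [16]. To our knowledge, the inequalities and the resulting characterisations are new.

### 1.1 A PHYSICAL MOTIVATION: TWO BEADS AND TWO HEAT BATHS

Consider two coupled beads with positions

$$X^1_{t+1}=aX^2_t+N^1_t,\qquad X^2_{t+1}=aX^1_t+N^2_t,\qquad 0<a<1.$$

The kicks $N^k_t$ are independent centred Gaussians, whose variances $d_1,d_2$ represent the temperatures of two baths. A camera records $Y=(X_0+X_1)/2$, and we may hold either bead still.

If $d_1=d_2$, the equations $Y^1=aY^2+F^1$ and $Y^2=aY^1+F^2$, with suitably correlated noise, predict the distribution of every experiment. If $d_1\ne d_2$, all average causal effects are unchanged. Nevertheless, Theorem 5 shows that no SEM with Lipschitz mechanisms predicts all the distributions.

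## 2 STRUCTURAL EQUATION MODELS

We use SEMs in the sense of [1]. Cycles and dependent exogenous variables are allowed. Almost surely, the equations must have a unique solution under every intervention in a specified set $\mathcal I$. We write $i\le j$ if $j$ fixes every variable that $i$ fixes, at the same value. For a map $\tau$, the law of $\tau(X)$ under $i$ is denoted $\mathbb P^i_{\tau(X)}$.

**Definition 1 (Exact transformation [1]).** $\mathcal M_Y$ is an *exact $\tau$-transformation* of $\mathcal M_X$ if some surjective order-preserving map $\omega:\mathcal I_X\to\mathcal I_Y$ satisfies $\mathbb P^i_{\tau(X)}=\mathbb P_Y^{\mathrm{do}(\omega(i))}$ for all $i$.

Throughout, $\mathcal M_Y$ has real variables $Y^1,\dots,Y^n$ and allows all perfect interventions, as in [1, Theorem 12]. Its exogenous variables, collected as $F$, may take values in any space. Let $f_k(y,F)$ be the value of $Y^k$ when the other variables $Y^{-k}$ are set to $y$. By unique solvability, the $k$th structural equation is equivalent to

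$$Y^k=f_k(Y^{-k},F).$$

**Definition 2 (Continuous and tame SEMs).** $\mathcal M_Y$ is *continuous* if each $f_k(\cdot,F)$ is almost surely continuous. It is *tame* if there are $\alpha\in(0,1]$ and random variables $H_R\ge1$ such that, almost surely,

$$|f_k(y,F)-f_k(y',F)|\le H_R\|y-y'\|^\alpha\quad\text{for all }k\text{ and }\|y\|,\|y'\|\le R,$$

and $\log\mathbb E H_R^p=o(R^2)$ as $R\to\infty$, for every $p\ge1$.

Tame SEMs include linear SEMs, neural networks in $(y,F)$ with Lipschitz activations, and polynomials in $y$ whose random coefficients have all moments. The noise need not be additive.

A random vector $Z$ is *sub-Gaussian* if $\mathbb E e^{\delta\|Z\|^2}<\infty$ for some $\delta>0$. For $K\subseteq[n]=\{1,\dots,n\}$, we write $Z^K$ for a subvector and $A_K$ for a principal submatrix.

## 3 QUANTITATIVE CAUSAL CONSISTENCY

The consistency theorem [1, Theorem 6] places the laws under interventions $i\le j$ in a commuting diagram. It does not restrict how much these laws can differ. For discrete variables, inequalities between the probabilities of individual states do this [17], but they say nothing when each state has probability zero. We give two constraints for real variables. Both are proved in Appendix A.

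### 3.1 TAILS

The first states that further interventions cannot make a Gaussian tail uniformly lighter.

**Theorem 3 (Consistency of tails).** *Let a tame SEM $\mathcal M_Y$ be an exact $\tau$-transformation of any model $\mathcal M_X$, with map $\omega$. For a linear function $\ell$, put*

$$\Lambda_i(\theta)=\log\int e^{\theta\ell}\,d\mathbb P^i_{\tau(X)}.$$

*If $\mathbb P^i_{\tau(X)}$ is sub-Gaussian and $\omega(i)$ leaves $Y^k$ free, then*

$$\Lambda_i(\theta)\le\sup_j\Lambda_j(\theta)+o(\theta^2)\qquad(\theta\to\infty),$$

*where $j$ ranges over the interventions for which $\omega(j)\ge\omega(i)$ and $\omega(j)$ leaves exactly $Y^k$ free.*

### 3.2 QUADRANTS

The second requires only continuity. We state it for two variables. In a larger model it applies after fixing the others.

**Theorem 4 (Consistency of quadrants).** *Let $\mathcal M_Y$ be a continuous SEM over $\mathbb R^2$, and put*

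$$\beta=\liminf_{R\to\infty}\sum_{r\in\{-R,R\}}\Big[\mathbb P_Y^{\mathrm{do}(Y^1=r)}(|Y^2|\ge R)+\mathbb P_Y^{\mathrm{do}(Y^2=r)}(|Y^1|\ge R)\Big].$$

*Then, for all $s,t\in\mathbb R$,*

$$\mathbb P_Y(Y^1>s,\ Y^2>t)\le\mathbb P_Y^{\mathrm{do}(Y^2=t)}(Y^1>s)+\mathbb P_Y^{\mathrm{do}(Y^1=s)}(Y^2>t)+\beta. \tag{1}$$

*The same holds after changing the sign of either variable.*

Under an exact transformation, every law in (1) is one of the laws $\mathbb P^i_{\tau(X)}$. Both theorems can therefore rule out whole classes of macro-level models at once.

## 4 STATIONARY BEHAVIOUR UNDER FRESH NOISE

### 4.1 EXACT TRANSFORMATIONS AND DETAILED BALANCE

Let $\mathcal M_X$ have the structural equations

$$X_{t+1}=AX_t+E+N_t,\qquad t\in\mathbb Z. \tag{2}$$

The vector $E\in\mathbb R^n$ is drawn once, from any distribution. The $N_t$ are i.i.d. $\mathcal N(0,D)$ and independent of $E$, where $D=\operatorname{diag}(d_1,\dots,d_n)$ and $d_k\ge0$. An intervention holds a set of coordinates at constant values for all time. We identify it with the corresponding perfect intervention on $\mathbb R^n$.

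We assume that every $A_K$ has spectral radius less than one. This holds when $A$ is a contraction in the Euclidean norm. Trajectories are taken in the space of sequences of at most polynomial growth, where solutions exist and are unique (Section 4.2).

A *window* is a real vector $g=(g_0,\dots,g_m)$ with $\sum_sg_s=1$ and $g_0g_m\neq0$. It defines the measurement $\tau_g(x)=\sum_sg_sx_s$. We call $x_0$ the *snapshot* and $(x_0+x_1)/2$ the *midpoint*. The macro-level equations of [1, Theorem 12] are

$$Y^k=\frac{\sum_{l\ne k}A_{kl}Y^l+F^k}{1-A_{kk}},\qquad k\in[n]. \tag{3}$$

**Theorem 5 (Linear dynamics with fresh noise).** *Let $\tau$ be the midpoint. The following are equivalent:*

- *(i) $AD$ is symmetric.*
- *(ii) For some law of $F$, the SEM (3) is an exact $\tau$-transformation of $\mathcal M_X$.*

*In that case one can take $F=E+G$, with $G\sim\mathcal N\big(0,\tfrac12(I-A)D\big)$ independent of $E$. If $E$ is sub-Gaussian, both statements are also equivalent to:*

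- *(iii) Some tame SEM is an exact $\tau$-transformation of $\mathcal M_X$.*

*For the snapshot, the same equivalences hold with (i) replaced by "$AD$ is diagonal". The coordinates of $G$ are then independent, with variances $d_k(1-A_{kk})/(1+A_{kk})$.*

When $D=0$, condition (i) is automatic. Trajectories are then constant, so both measurements equal $\lim_tX_t$, and we recover [1, Theorem 12].

In general, (i) reads $A_{kl}d_l=A_{lk}d_k$. This is *detailed balance*: it holds exactly when the law of the process is invariant under time reversal (Appendix B). The snapshot condition is much more restrictive. It says that no variable receiving fresh noise influences another variable.

### 4.2 DISTRIBUTIONS IMPLIED BY THE DYNAMICS

In this subsection $\tau=\tau_g$ for any window, and $(N_t)$ may be any centred stationary Gaussian process independent of $E$. Such a process almost surely has at most polynomial growth, by Borel–Cantelli. Put $L=I-A$.

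Suppose an intervention fixes $X^J$ at $x$ and leaves $K=[n]\setminus J$ free. A solution is

$$X_t^K=L_K^{-1}(A_{KJ}x+E^K)+U^{(K)}_t,\qquad U^{(K)}_t=\sum_{s\ge0}A_K^sN^K_{t-1-s}.$$

It is unique, because a difference of two solutions satisfies $\Delta_t=A_K^s\Delta_{t-s}\to0$ as $s\to\infty$. Thus $\tau(X)$ is determined by

$$\tau(X)^J=x,\qquad (L\tau(X))^K=E^K+G^{(K)},\qquad G^{(K)}:=L_K\tau(U^{(K)}). \tag{4}$$

The vector $G^{(K)}$ is centred Gaussian and independent of $E$. Its covariance $C^{(K)}$ does not depend on $x$. We omit the superscript when $K=[n]$, and write $c_k=C^{(\{k\})}$. So $C_{kk}$ measures the fluctuation of the $k$th equation when all variables are free, and $c_k$ measures it when all other variables are held.

The next two lemmas are proved in Appendix B. The first shows that the choice of $\omega$ offers no freedom.

**Lemma 6.** *In any exact $\tau$-transformation of $\mathcal M_X$, the map $\omega$ is the identity.*

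**Lemma 7 (Variance criteria).**

- *(a) The SEM (3) is exact for some law of $F$ if and only if $C^{(K)}=C_K$ for all $K$. One can then take $F=E+G$.*
- *(b) If $E$ is sub-Gaussian and some tame SEM is exact, then $C_{kk}\le c_k$ for all $k$.*

### 4.3 WHY DETAILED BALANCE IS NEEDED

We return to i.i.d. noise with diagonal covariance. The inequalities in Lemma 7(b) look much weaker than the equalities in Lemma 7(a), but in this setting they imply them.

**Lemma 8 (Rigidity).** *Suppose that $C_{kk}\le c_k$ for all $k$. For the midpoint, $AD$ is symmetric. For the snapshot, $AD$ is diagonal.*

The proof is in Appendix B. For the midpoint and invertible $D$, it rests on the identity

$$\sum_{k=1}^n\frac{C_{kk}-c_k}{d_k}=\frac12\,\mathrm{KL}\big(\mathbb P_{(U_0,U_1)}\,\big\|\,\mathbb P_{(U_1,U_0)}\big). \tag{5}$$

The divergence on the right is the entropy production per step. Causal consistency with a tame SEM makes every term on the left nonpositive, so the entropy production must vanish.

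*Proof of Theorem 5.* Suppose $AD$ is symmetric. Since $D$ is diagonal, $D_KA_K^\top=A_KD_K$ for every $K$. Hence

$$\Sigma^{(K)}:=\operatorname{Cov}(U_0^{(K)})=\sum_{s\ge0}A_K^{2s}D_K=(I-A_K^2)^{-1}D_K.$$

The midpoint of $U^{(K)}$ has covariance

$$\tfrac14\big(2\Sigma^{(K)}+A_K\Sigma^{(K)}+\Sigma^{(K)}A_K^\top\big)=\tfrac12(I+A_K)\Sigma^{(K)}=\tfrac12L_K^{-1}D_K.$$

Thus $C^{(K)}=\frac12L_KD_K=(\frac12LD)_K$, and Lemma 7(a) gives (ii).

For the snapshot, the same formula for $\Sigma^{(K)}$ gives $C^{(K)}=(I-A_K)(I+A_K)^{-1}D_K$. If $AD$ is diagonal, then $A_K^sD_K=\operatorname{diag}(A_{kk}^sd_k)_{k\in K}$ for all $s$. So $C^{(K)}$ is diagonal with the stated entries, and Lemma 7(a) applies again.

For either measurement, (ii) implies (i) by Lemmas 7(a) and 8. It implies (iii) because (3) is tame. For sub-Gaussian $E$, (iii) implies (i) by Lemmas 7(b) and 8. ∎

The agreement in Theorem 5 concerns distributions and need not hold trajectory by trajectory. If $A_{kl}d_l\ne0$ for some $l\neq k$, the midpoint residual $G^k$ has covariance $-A_{kl}d_l/2$ with $N_0^l$, whereas $G^{(\{k\})}$ is independent of $N_0^l$. No single function of the micro-level noise can then serve as $F$ in (3) under both interventions.

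### 4.4 STATIONARY DIFFUSIONS

Definition 1 uses $\mathcal M_X$ only through its interventional laws. It therefore also applies to the stationary solution of

$$dX_t=(-LX_t+E)\,dt+D^{1/2}dB_t,\qquad L=I-A,$$

where $B$ is a two-sided Brownian motion independent of $E$. Interventions again hold coordinates constant. Here we assume that all eigenvalues of every $L_K$ have positive real part.

**Theorem 9 (Diffusions).** *For the snapshot of this process, statements (i) and (ii) of Theorem 5 are equivalent, and one can take $F=E+G$ with $G\sim\mathcal N(0,\frac12LD)$ independent of $E$. If $E$ is sub-Gaussian, they are equivalent to (iii).*

In continuous time, then, detailed balance is the criterion without any averaging. For $E=0$ and invertible $D$, sufficiency is essentially a combination of [14] and [15]. Necessity shows that these are the only diffusions of this form that a tame SEM can reproduce under all interventions. The proof is in Appendix B.

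## 5 WHAT CHANGES UNDER OTHER ASSUMPTIONS?

The proofs for this section are in Appendix C.

### 5.1 OTHER WINDOWS AND OTHER NOISE

One might hope that another window, or noise with memory, would remove the condition on $A$.

**Theorem 10.** *Let $n\ge2$ and $E=0$, and let $g$ be a window.*

- *(a) Let $(N_t)$ be any centred stationary Gaussian process. A tame exact $\tau_g$-transformation exists for every contraction $A$ if and only if $\bar N_t=\sum_sg_sN_{t+s}$ is almost surely constant in $t$.*
- *(b) Let the $N_t$ be i.i.d. $\mathcal N(0,I)$. The SEM (3) can be made exact for every symmetric contraction $A$ if and only if $\tau_g$ is the midpoint.*

For snapshots, part (a) is a converse to [1, Theorem 12]: among stationary Gaussian noises, only identical noise works for all contractions. Part (b) shows that the midpoint in Theorem 5 is the only possible choice.

### 5.2 MECHANISMS THAT ARE MERELY CONTINUOUS

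Tameness cannot be replaced by continuity in Theorem 5.

**Example 11.** Let $n=2$, $E=0$ and $D=I$, with $A_{12}=0\ne A_{21}$. This is the system studied in [13]. Neither the snapshot nor the midpoint admits a tame exact transformation. Each admits a continuous one, with $Y^1\to Y^2$ and a hidden common cause.

The construction makes $f_2$ behave differently in a thin neighbourhood of the natural value of $Y^1$. A similar freedom underlies the untestability of instruments for continuous treatments [18]. Strong feedback can rule out even these models, together with approximate versions in the spirit of [3].

**Corollary 12 (No continuous approximation).** *Let $n=2$, $E=0$ and $D=I$. Suppose that either*

- *(a) $\tau$ is the snapshot, $A=\begin{pmatrix}0&a\\a&0\end{pmatrix}$ and $1/3<a<1$; or*
- *(b) $\tau$ is the midpoint, $A=\begin{pmatrix}0&a\\-a&0\end{pmatrix}$ and $1/\sqrt3<a<1$.*

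*Then there is $\varepsilon(a)>0$ such that every continuous SEM satisfies*

$$\sup_i\ d_{\mathrm{TV}}\big(\mathbb P^i_{\tau(X)},\,\mathbb P_Y^{\mathrm{do}(i)}\big)\ge\varepsilon(a),$$

*and $\liminf_{a\to1}\varepsilon(a)\ge1/28$.*

## 6 DISCUSSION AND FUTURE WORK

A cyclic SEM can exactly describe a system whose trajectories never settle. For the systems considered here, and for tame SEMs, this requires reversibility. Reversibility also suffices for midpoints and for diffusions. Although the fresh noise is independent across variables, it appears at the macro-level as confounding, with covariance $\frac12(I-A)D$. Tame nonlinear mechanisms cover no further cases when $E$ is sub-Gaussian.

Several questions remain open. For fresh noise that is correlated across variables, Lemma 7 decides exactness of (3) but gives only a necessary condition for tame SEMs. We have not shown that the thresholds in Corollary 12 are sharp. Theorem 3 concerns tails, so it does not preclude good approximations to weakly irreversible systems. Finally, Theorems 3 and 4 do not assume linear dynamics, and they may help in classifying nonlinear systems.

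## References

[1] P. K. Rubenstein, S. Weichwald, S. Bongers, J. M. Mooij, D. Janzing, M. Grosse-Wentrup and B. Schölkopf. Causal consistency of structural equation models. *UAI*, 2017.

[2] S. Beckers and J. Y. Halpern. Abstracting causal models. *AAAI*, 2019.

[3] S. Beckers, F. Eberhardt and J. Y. Halpern. Approximate causal abstraction. *UAI*, 2019.

[4] R. Lorenz and S. Tull. Causal and compositional abstraction. arXiv:2602.16612, 2026.

[5] S. Bongers and J. M. Mooij. From random differential equations to structural causal models: the stochastic case. arXiv:1803.08784, 2018.

[6] Y. Ni. Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543, 2026.

[7] F. M. Fisher. A correspondence principle for simultaneous equation models. *Econometrica*, 1970.

[8] M. Gong, K. Zhang, B. Schölkopf, C. Glymour and D. Tao. Causal discovery from temporally aggregated time series. *UAI*, 2017.

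[9] G. Varando and N. R. Hansen. Graphical continuous Lyapunov models. *UAI*, 2020.

[10] L. Lorch, A. Krause and B. Schölkopf. Causal modeling with stationary diffusions. *AISTATS*, 2024.

[11] S. Salehkaleybar. One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955, 2026.

[12] T. Boege, M. Drton, B. Hollering, S. Lumpp, P. Misra and D. Schkoda. Conditional independence in stationary diffusions. arXiv:2408.00583, 2024.

[13] D. Janzing, P. Rubenstein and B. Schölkopf. Structural causal models for macro-variables in time-series. arXiv:1804.03911, 2018.

[14] S. L. Lauritzen and T. S. Richardson. Chain graph models and their causal interpretations. *J. R. Stat. Soc. B*, 2002.

[15] G. Papandreou and A. Yuille. Gaussian sampling by local perturbations. *NIPS*, 2010.

[16] B. Leimkuhler and C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*, 2013.

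[17] C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. *UAI*, 2006.

[18] F. F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 2021.

[19] K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

[20] C. D. Kolstad and L. Mathiesen. Necessary and sufficient conditions for uniqueness of a Cournot equilibrium. *Rev. Econ. Stud.*, 1987.

# Appendix

## A PROOFS FOR SECTION 3: QUANTITATIVE CAUSAL CONSISTENCY

*Proof of Theorem 3.* Let $Y$ solve $\mathcal M_Y$ under $\omega(i)$, and put $m(\theta)=\mathbb Ee^{\theta\ell(Y)}=e^{\Lambda_i(\theta)}$. Choose $\delta>0$ with $\mathbb Ee^{\delta\|Y\|^2}<\infty$. We have $2\theta\ell(Y)\le\delta\|Y\|^2+\theta^2\|\ell\|^2/\delta$. Together with Jensen's inequality, this gives a constant $c>0$ such that

$$m(2\theta)\le e^{c\theta^2},\qquad m(\theta)\ge e^{-c\theta}\qquad(\theta\ge1).$$

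Fix $\epsilon>0$. Choose $\rho>0$ and $p\ge1$ with $\delta\rho^2>c+2$ and $p\epsilon>c+2$. Put $R=\rho\theta$ and

$$\Omega_\theta=\{\|Y\|\le R,\ H_R\le e^{\epsilon\theta^2}\}.$$

By Markov's inequality and tameness, $\mathbb P(\Omega_\theta^c)\le e^{-(c+2)\theta^2}$ for large $\theta$. Cauchy–Schwarz then yields, for large $\theta$,

$$\mathbb E\big[e^{\theta\ell(Y)}1_{\Omega_\theta^c}\big]\le e^{-\theta^2}\le m(\theta)/2. \tag{6}$$

Let $\eta=e^{-\epsilon\theta^2/\alpha}$. Consider the values of $Y^{-k}$ that have norm at most $R$ and agree with $\omega(i)$. This set contains a deterministic $\eta$-net $\Gamma$ with $|\Gamma|\le(3R/\eta)^n$. For $y\in\Gamma$, let $Y_y$ be the solution under $\mathrm{do}(Y^{-k}=y)$, with the same exogenous variables as $Y$.

On $\Omega_\theta$, some $y\in\Gamma$ lies within $\eta$ of $Y^{-k}$. Since $Y^k=f_k(Y^{-k},F)$, we get $|Y_y^k-Y^k|\le H_R\eta^\alpha\le1$, and so $\|Y_y-Y\|\le2$. Therefore

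$$e^{\theta\ell(Y)}1_{\Omega_\theta}\le e^{2\theta\|\ell\|}\sum_{y\in\Gamma}e^{\theta\ell(Y_y)}.$$

By surjectivity of $\omega$, each $Y_y$ has law $\mathbb P^j_{\tau(X)}$ for some $j$ appearing in the supremum. Taking expectations and using (6),

$$\Lambda_i(\theta)\le\sup_j\Lambda_j(\theta)+n\epsilon\theta^2/\alpha+O(\theta).$$

As $\epsilon$ was arbitrary, the theorem follows. ∎

*Proof of Theorem 4.* We use a standard consequence of the additivity and homotopy invariance of the Brouwer degree [19, Chapter 1]. If $T:\mathbb R^2\to\mathbb R^2$ is bounded and continuous with finitely many fixed points, then the local degrees of $\mathrm{id}-T$ at these points sum to one. Counting of this kind is familiar from uniqueness proofs for economic equilibria [20].

Fix a value of $F$ for which $f(y)=(f_1(y_2),f_2(y_1))$ is continuous and has a unique fixed point $z$. For a closed rectangle $Q=I_1\times I_2$ with $z$ in its interior, let $T_Q$ be $f$ followed by coordinatewise projection onto $Q$.

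*Step 1: the number of fixed points of $T_Q$ on $\partial Q$ does not depend on $Q$.* The only interior fixed point is $z$. Near $z$ we have $T_Q=f$, so the local degree $\iota$ at $z$ is independent of $Q$.

Let $y\in\partial Q$ be a fixed point. Since $f(y)\ne y=T_Q(y)$, we have $f(y)\notin Q$, say $f_1(y_2)\notin I_1$. Near $y$, the map $\mathrm{id}-T_Q$ then has the form

$$(u,v)\mapsto(u-y_1,\ v-h(u)),$$

with $h$ continuous and $h(y_1)=y_2$. Deforming $h$ linearly to the constant $y_2$ leaves $y$ as the only zero. So $y$ is isolated and has local degree one.

The fixed-point set is compact and discrete, hence finite. The number of boundary fixed points is therefore $b=1-\iota$ for every $Q$.

*Step 2: if some $R$ satisfies $z\in(-R,R)^2$ and $|f_k(\pm R)|<R$ for $k=1,2$, then $b=0$.* Take $Q'=[-R,R]\times[-R',R']$ with $R'>\max_{|u|\le R}|f_2(u)|$. Each of the $b$ boundary fixed points of $T_{Q'}$ has the form $(r,f_2(r))$ with $r=\pm R$. As $|f_2(r)|<R$, each is also a fixed point for the square $[-R,R]^2$, and lies on a vertical side away from the corners.

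Exchanging the coordinates gives $b$ further fixed points on the horizontal sides of the square. Step 1 now gives $b\ge2b$, so $b=0$.

*Step 3: if $b=0$, $z_1>s$ and $z_2>t$, then $f_1(t)>s$ or $f_2(s)>t$.* Otherwise $(s,t)$ would be a boundary fixed point for $Q=[s,z_1+1]\times[t,z_2+1]$.

Finally, let $F$ be random, and choose $R_q\to\infty$ attaining the lower limit that defines $\beta$. Let $B_q$ be the event that one of the four numbers $|f_k(\pm R_q,F)|$ is at least $R_q$. By the union bound and Fatou's lemma, $\mathbb P(\liminf_qB_q)\le\beta$. Outside this event, Step 2 applies almost surely. Step 3 and another union bound give (1).

Changing the sign of a variable preserves continuity and $\beta$, which proves the last claim. ∎

## B PROOFS FOR SECTION 4: STATIONARY BEHAVIOUR

*Proof of Lemma 6.* If $j$ fixes all coordinates, at $x$, then $\mathbb P^j_{\tau(X)}$ is the point mass at $x$. Hence $\omega(j)\le j$. For any $i$, order preservation gives $\omega(i)\le j$ for every such $j\ge i$, and therefore $\omega(i)\le i$.

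Now use induction on the number of variables that $i$ leaves free. By surjectivity, $i=\omega(i')\le i'$ for some $i'$. If $i'\ne i$, then $i'$ leaves fewer variables free, so the induction hypothesis gives $\omega(i')=i'\ne i$. This is a contradiction, and hence $\omega(i)=i$. ∎

*Proof of Lemma 7.* By Lemma 6, we need only consider $\omega=\mathrm{id}$.

(a) Under $\mathrm{do}(Y^J=x)$, the unique solution of (3) is determined by $Y^J=x$ and $(LY)^K=F^K$. By (4), exactness is equivalent to

$$F^K\sim E^K+G^{(K)}\quad\text{for every }K.$$

The case $K=[n]$ forces $F\sim E+G$. The remaining conditions say that $E^K+G^K\sim E^K+G^{(K)}$, and they hold if $C_K=C^{(K)}$. Conversely, the characteristic function of $E^K$ is nonzero near the origin. Cancelling it there gives $C_K=C^{(K)}$.

(b) The observational law, that of $L^{-1}(E+G)$, is sub-Gaussian. Apply Theorem 3 to the null intervention with $\ell(y)=(Ly)^k$. By (4), every intervention leaving only $k$ free gives $\ell$ the same law. Hence

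$$\log\mathbb Ee^{\theta E^k}+\tfrac12C_{kk}\theta^2\le\log\mathbb Ee^{\theta E^k}+\tfrac12c_k\theta^2+o(\theta^2).$$

The first terms are finite and cancel. ∎

### B.1 RIGIDITY

Put $\Sigma=\operatorname{Cov}(U_0)=\sum_{s\ge0}A^sD(A^\top)^s$. Then

$$\Sigma-A\Sigma A^\top=D,\qquad \operatorname{Cov}(U_s,U_0)=A^s\Sigma\quad(s\ge0).$$

We recall the classical criterion for reversibility. The Gaussian process $U$ is reversible exactly when every $A^s\Sigma$ is symmetric, which is equivalent to symmetry of $A\Sigma$. This in turn is equivalent to symmetry of $AD$, because

$$AD=A\Sigma-A(A\Sigma)A^\top,\qquad A\Sigma=\sum_{s\ge0}A^s(AD)(A^\top)^s. \tag{7}$$

*Proof of Lemma 8.* The scalar case of the covariance computation in Section 4.3 gives $c_k=d_k(1-A_{kk})/2$ for the midpoint and $c_k=d_k(1-A_{kk})/(1+A_{kk})$ for the snapshot.

*Reduction to $D=I$.* Suppose $d_k=0$. Then $c_k=0$, so $G^k=0$ almost surely. Since $(AU_t)^k=U^k_{t+1}$, the variable $G^k$ equals $U_0^k-U_1^k$ for the snapshot and $(U_0^k-U_2^k)/2$ for the midpoint. In both cases stationarity gives $U^k_{2s}=U^k_0$ for all $s$, and so $\Sigma_{kk}=(A^{2s}\Sigma)_{kk}\to0$.

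Thus $\Sigma_{kk}=0$. As $\Sigma\succeq ADA^\top$, it follows that $\sum_lA_{kl}^2d_l=0$. Row $k$ of $AD$ therefore vanishes, and so does column $k$, because $d_k=0$.

Let $P=\{k:d_k>0\}$. If $P$ is empty, we are done. Otherwise, we have shown that the coordinate subspace $\mathbb R^P$ is invariant under $A$. It contains the noise, so $C_P=C^{(P)}$. It thus suffices to treat the subsystem $P$, where $D$ is invertible.

Replacing $U$ by $D^{-1/2}U$ replaces $A$ by $D^{-1/2}(AD)D^{-1/2}$ and divides both $C_{kk}$ and $c_k$ by $d_k$. We may therefore assume $D=I$.

*The midpoint.* Put $V=U_0-AU_1$. Then $2G=N_0+V$ and $\mathbb E[VN_0^\top]=-A$. Hence

$$4\operatorname{tr}C=n-2\operatorname{tr}A+\mathbb E\|V\|^2,\qquad4\sum_kc_k=2n-2\operatorname{tr}A.$$

The pair $(U_0,U_1)$ has density $p(u,v)=\pi(u)\varphi(v-Au)$, where $\pi$ is the stationary density and $\varphi$ is the standard Gaussian density. By stationarity the terms involving $\pi$ cancel in

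$$\mathrm{KL}\big(\mathbb P_{(U_0,U_1)}\,\|\,\mathbb P_{(U_1,U_0)}\big)=\mathbb E\log\frac{p(U_0,U_1)}{p(U_1,U_0)}=\tfrac12\big(\mathbb E\|V\|^2-n\big).$$

This proves (5). By hypothesis its left side is nonpositive, so $(U_0,U_1)$ and $(U_1,U_0)$ have the same law. Then $A\Sigma$ is symmetric, and so is $A$ by (7).

*The snapshot.* Here $C=L\Sigma L^\top$. Since $A$ and $L$ commute, $C-ACA^\top=LL^\top$. Substituting $A=I-L$ gives

$$LC+CL^\top=L(I+C)L^\top. \tag{8}$$

Let $v$ be a unit eigenvector of $C$ with eigenvalue $\lambda>0$. Write $L^\top v=\mu v+w$ with $w\perp v$. Evaluating the quadratic forms in (8) at $v$ yields

$$2\lambda\mu=(1+\lambda)\mu^2+w^\top(I+C)w.$$

Thus $\mu\le\psi(\lambda):=2\lambda/(1+\lambda)$, and equality forces $w=0$. The function $\psi$ is increasing and strictly concave, and $\psi(c_k)=1-A_{kk}$. Summing over an orthonormal eigenbasis, we obtain

$$\operatorname{tr}L\le\operatorname{tr}\psi(C)\le\sum_k\psi(C_{kk})\le\sum_k\psi(c_k)=\operatorname{tr}L.$$

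The second inequality is Jensen's inequality $\psi(C)_{kk}\le\psi(C_{kk})$, which is strict unless the $k$th coordinate vector is an eigenvector of $C$.

Equality must hold throughout. Equality in the first step gives $L^\top=\psi(C)$, and equality in the second makes $C$ diagonal. So $A$ is diagonal. ∎

### B.2 DIFFUSIONS

*Proof of Theorem 9.* Representation (4) holds with

$$U^{(K)}_t=\int_{-\infty}^te^{-(t-s)L_K}D_K^{1/2}\,dB^K_s,\qquad C^{(K)}=L_K\Sigma^{(K)}L_K^\top,$$

where $\Sigma^{(K)}$ is the unique solution of $L_K\Sigma^{(K)}+\Sigma^{(K)}L_K^\top=D_K$. In particular, $c_k=L_{kk}d_k/2$. The proofs of Lemmas 6 and 7 use only (4) and the invertibility of the $L_K$, so both lemmas remain valid.

If $AD$ is symmetric, so is every $L_KD_K$. Then $\Sigma^{(K)}=\frac12L_K^{-1}D_K$ and $C^{(K)}=(\frac12LD)_K$, which gives (ii) and hence (iii). It remains to show that the inequalities $C_{kk}\le c_k$ imply (i).

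Suppose $d_k=0$. Then

$$0=C_{kk}=\int_0^\infty\big(Le^{-sL}De^{-sL^\top}L^\top\big)_{kk}\,ds.$$

The integrand is continuous and nonnegative, so it vanishes at $s=0$. Hence row $k$ of $LD$ vanishes, as does column $k$. As in Lemma 8, we can restrict to the coordinates with $d_k>0$ and rescale to $D=I$.

Now $L\Sigma=\frac12I+S$ with $S$ skew-symmetric. Since $\operatorname{tr}(S\Sigma^{-1})=0$, we have $\operatorname{tr}L=\frac12\operatorname{tr}\Sigma^{-1}$. Therefore

$$\operatorname{tr}C=\operatorname{tr}\big[(\tfrac12I+S)\Sigma^{-1}(\tfrac12I+S)^\top\big]=\tfrac14\operatorname{tr}\Sigma^{-1}+\operatorname{tr}(S\Sigma^{-1}S^\top)=\sum_kc_k+\operatorname{tr}(S\Sigma^{-1}S^\top).$$

The inequalities force $S=0$, and so $L=\frac12\Sigma^{-1}$ is symmetric. ∎

## C PROOFS FOR SECTION 5: OTHER ASSUMPTIONS

*Proof of Theorem 10.* (a) If $\bar N$ is constant, then $G^{(K)}=L_K\sum_sA_K^s\bar N_0^K=\bar N_0^K$, and Lemma 7(a) applies.

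Conversely, fix $k$ and choose $l\ne k$. Let $A_{lk}=a$ be the only nonzero entry of $A$. Then

$$G^l=\bar N^l_{-1}+a(\bar N^k_{-2}-\bar N^k_{-1}),\qquad c_l=\operatorname{Var}(\bar N^l_{-1}).$$

Adding the inequalities of Lemma 7(b) for $a=1/2$ and $a=-1/2$ gives $\operatorname{Var}(\bar N^k_{-2}-\bar N^k_{-1})=0$. By stationarity, $\bar N^k$ is almost surely constant.

(b) Sufficiency is part of Theorem 5. For necessity, put $\gamma_r=\sum_sg_sg_{s+r}$. Diagonalising a symmetric $A$ shows that $C=\kappa(A)$ and $c_k=\kappa(A_{kk})$, where

$$\kappa(a)=\frac{1-a}{1+a}\Big(\gamma_0+2\sum_{r=1}^m\gamma_ra^r\Big).$$

Take $A$ with leading block $\begin{pmatrix}u&v\\v&u\end{pmatrix}$, where $|u|+|v|<1$, and zeros elsewhere. Lemma 7(a) gives $\kappa(u+v)+\kappa(u-v)=2\kappa(u)$. So $\kappa$ is affine on $(-1,1)$.

As $a\to1$, we have $\kappa(a)/(1-a)\to\frac12(\sum_sg_s)^2=\frac12$. Hence $\kappa(a)=(1-a)/2$, that is,

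$$\gamma_0+2\sum_{r=1}^m\gamma_ra^r=(1+a)/2.$$

Since $\gamma_m=g_0g_m\ne0$, we get $m=1$ and $g_0g_1=1/4$. With $g_0+g_1=1$, this gives $g_0=g_1=1/2$. ∎

*Proof for Example 11.* Theorem 5 excludes tame SEMs. For either measurement, the observational law is a nondegenerate Gaussian. Denote its density by $p(z,x)=p(z)p(x\mid z)$, and let $M$ be an upper bound for $p(z,x)$. Let $q_s(x)$ be the Gaussian density of the second coordinate when the first is held at $s$. Define

$$\chi(s,z,x)=\max\{0,\ 1-2M|s-z|/q_s(x)\}.$$

Then $\int\chi(s,z,x)p(z,x)\,dz\le q_s(x)/2$. Let $w_s$ be the positive probability density proportional to $q_s(x)-\int\chi(s,z,x)p(z,x)\,dz$, and put

$$h_{s,z}(x)=\chi(s,z,x)p(x\mid z)+\Big(1-\int\chi(s,z,x')p(x'\mid z)\,dx'\Big)w_s(x).$$

This is a strictly positive probability density, and it satisfies

$$h_{z,z}=p(\cdot\mid z),\qquad\int h_{s,z}\,p(z)\,dz=q_s. \tag{9}$$

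For each $x$, it is continuous in $(s,z)$ by dominated convergence. By Scheffé's lemma and strict positivity, its quantiles are continuous in $(s,z)$ too.

Let $Z$ have density $p(z)$, and let $W$ be an independent uniform variable on $(0,1)$. Set $Y^1=Z$, and let $Y^2$ be the $W$-quantile of $h_{Y^1,Z}$. This SEM is acyclic and continuous. By (9), it has the correct law without intervention and under $\mathrm{do}(Y^1=s)$. Fixing the second variable leaves the first unchanged in both models, which covers the remaining interventions. ∎

*Proof of Corollary 12.* Let $\bar\Phi$ be the standard Gaussian tail function, so that $\log\bar\Phi(r)\sim-r^2/2$. We evaluate the three probabilities in (1) for the laws $\mathbb P^i_{\tau(X)}$. Write $\Delta(a,r)$ for the first minus the sum of the other two.

(a) The observational law is $\mathcal N(0,I/(1-a^2))$. Holding either variable at $u$ gives the other the law $\mathcal N(au,1)$. For the quadrant $\{Y^1>r,\ Y^2<-r\}$,

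$$\Delta(a,r)=\bar\Phi\big(r\sqrt{1-a^2}\big)^2-2\bar\Phi\big((1+a)r\big).$$

This is positive for large $r$ if $2(1-a^2)<(1+a)^2$, that is, if $a>1/3$.

(b) The observational law is $\mathcal N\big(0,I/(2(1-a^2))\big)$. Holding $Y^2$ at $t$ gives $Y^1\sim\mathcal N(at,\frac12)$, and holding $Y^1$ at $s$ gives $Y^2\sim\mathcal N(-as,\frac12)$. For $(s,t)=r(1+a,1-a)/\sqrt2$,

$$\Delta(a,r)=\bar\Phi\big(r(1+a)\sqrt{1-a^2}\big)\,\bar\Phi\big(r(1-a)\sqrt{1-a^2}\big)-2\bar\Phi\big((1+a^2)r\big).$$

This is positive for large $r$ if $2(1-a^2)<1+a^2$, that is, if $a>1/\sqrt3$.

Now suppose that a continuous SEM has total variation error at most $\epsilon$ under every intervention. Since $a<1$, the four probabilities defining $\beta$ tend to zero for the laws $\mathbb P^i_{\tau(X)}$. The SEM therefore has $\beta\le4\epsilon$, and Theorem 4 gives $\Delta(a,r)\le7\epsilon$. So we can take

$$\varepsilon(a)=\tfrac17\sup_{r>0}\Delta(a,r)>0.$$

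In both cases $\Delta(a,r)\to\frac14-2\bar\Phi(2r)$ as $a\to1$ with $r$ fixed. Letting $r\to\infty$ gives $\liminf_{a\to1}\varepsilon(a)\ge1/28$. ∎
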